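\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Iteration Complexity of Randomized Block-Coordinate Descent\\ via a Telescoping Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richt\'arik and Tak\'a\v{c} proved that randomized coordinate descent on $n$ blocks minimizes a composite convex function to accuracy $\epsilon$, with probability at least $1-\rho$, within $O(\frac n\epsilon\log\frac1\rho)$ iterations. We give a short proof of their theorem with no loss in the constants. To each run of the method we attach a product whose mean is known exactly and which is bounded below, by telescoping, on every unsuccessful run. The proof needs no thresholded sequence, no recursion for the expected error and no division into phases. A few more lines show that $O(\frac n\epsilon+n\log\frac1\rho)$ iterations already suffice. The strongly convex and smooth cases follow in the same way.
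\end{abstract}

\section{Introduction}

Our aim is to find a direct route from the progress made by one step of randomized coordinate descent to a guarantee for a whole run. Such a guarantee has two parameters.
\begin{enumerate}
\item \textbf{Accuracy.} The final error should be at most $\epsilon$. For a convex objective, the bound on the expected error decays like $1/k$ in the number $k$ of iterations.
\item \textbf{Confidence.} The run should fail with probability at most $\rho$. To get $\log\frac1\rho$ in the complexity, one must show that the failure probability decays exponentially in $k$.
\end{enumerate}
The established analysis treats these two rates one after the other. We obtain both from one estimate.

\subsection{High Probability Bounds for Coordinate Descent}

\paragraph{Regularization and thresholding.} For smooth objectives, Nesterov \cite{N12} obtained high probability bounds by running the method on a strongly convex perturbation of the problem. Richt\'arik and Tak\'a\v{c} \cite{RT} removed the perturbation and allowed a separable nonsmooth term. They replace the error by zero once it falls below $\epsilon$, derive two recursions for the mean of the resulting sequence, and use one recursion in each of two phases. Lu and Xiao \cite{LX} sharpened the first phase, and Tappenden, Tak\'a\v{c} and Richt\'arik \cite{TTR} carried this improvement over to parallel methods. Both papers keep the threshold and the two phases. The original proof is the simplest earlier one that we know.

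\paragraph{Related techniques.} Our argument is a form of the exponential moment method, which was applied to hitting times by Hajek \cite{H}. Tail bounds for processes with state-dependent drift are due to Karp \cite{K} and to Lehre and Witt \cite{LW}. In particular, the function $s\mapsto e^{-\epsilon/s}$, implicit in \eqref{eq:telescope} below, is of the type used in \cite[Corollary~3]{LW}, where it is handled by concavity and Jensen's inequality.

Estimating progress along a fixed run, and bringing in probability only afterwards, is also a known strategy. It has been used for direct search \cite{GRVZ}, for random subspace methods \cite{KBDT} and, closest to our treatment, by Ye \cite{Ye} for random zeroth-order gradient descent. These works rely on information about the law of the angle between the gradient and a random direction or subspace. Here it is enough that $n$ nonnegative shares add up to one.

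\subsection{Problem Description and Contribution}

\paragraph{The problem.} We consider
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ F(x)=f(x)+\Psi(x),
\end{equation}
where $f$ is convex and differentiable and $\Psi$ is convex and block separable. The set $X^*$ of minimizers is assumed nonempty, and $F^*$ is the optimal value. We write $\xi(x)=F(x)-F^*$, and $\xi_k=\xi(x_k)$ for the error of the $k$th iterate.

\paragraph{Contribution.} The main theorem of \cite{RT} is Theorem~4 there (we use the numbering of the July 2011 preprint). We prove both of its parts as Theorem~\ref{thm:main}. Table~\ref{tab} lists all the bounds obtained here. The radii $R$, $R_p$ and the strong convexity constants $\theta_\mu$, $\mu$ are defined later, and $M=\max\{R^2,\xi_0\}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Objective & Iterations & Here & In \cite{RT}\\
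\hline\hline
convex composite & $\frac{2nM}{\epsilon}(1+\log\frac1\rho)-\frac{2nM}{\xi_0}$ & Thm.~\ref{thm:main}(i) & Thm.~4(i)\\
convex composite & $\frac{2nR^2}{\epsilon}\log\frac{\xi_0}{\epsilon\rho}$ & Thm.~\ref{thm:main}(ii) & Thm.~4(ii)\\
strongly convex composite & $\frac{n}{\theta_\mu}\log\frac{\xi_0}{\epsilon\rho}$ & Thm.~\ref{thm:strong} & Thm.~7\\
convex composite & $\frac{4nM}{\epsilon}+2n\log\frac1\rho$ & Thm.~\ref{thm:additive} & none\\
convex smooth & $\frac{2R_p^2}{\epsilon}(1+\log\frac1\rho)-\frac{2R_p^2}{\xi_0}$ & Thm.~\ref{thm:smooth}(i) & Thm.~11\\
strongly convex smooth & $\frac1\mu\log\frac{\xi_0}{\epsilon\rho}$ & Thm.~\ref{thm:smooth}(ii) & Thm.~12\\
\hline
\end{tabular}
\caption{Iteration counts that guarantee $\Prob(\xi_k\le\epsilon)\ge1-\rho$.}
\label{tab}
\end{table}

\begin{enumerate}
\item \textbf{A simpler proof.} We record what share of the total decrease offered by the $n$ blocks belongs to the block actually chosen. This share has mean exactly $1/n$, whatever happened before. That is the only fact about the randomness that we use.
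\item \textbf{A stronger conclusion.} The same proof shows that $\log\frac1\rho$ need not be multiplied by $1/\epsilon$, as it is in the convex bounds of \cite{RT,LX,TTR}. We have not found this result for problem \eqref{eq:P} in the literature.
\end{enumerate}

\paragraph{Contents.} Section~\ref{sec:setup} describes the method and the product attached to a run. Section~\ref{sec:composite} treats composite functions. The proof of the main theorem is complete at the end of Section~\ref{sec:convex}. Section~\ref{sec:smooth} covers smooth functions, and Section~\ref{sec:comparison} compares the proof with earlier ones.

\section{The Setting and the Algorithm}\label{sec:setup}

\paragraph{Blocks.} The coordinates of $x\in\R^N$ are partitioned into blocks $x^{(i)}\in\R^{N_i}$, $i=1,\dots,n$. The matrix $U_i$ embeds $\R^{N_i}$ as the $i$th block, so that $x=\sum_iU_ix^{(i)}$, and we put $\nabla_if=U_i^T\nabla f$. Each block has a norm $\|\cdot\|_{(i)}$, not necessarily Euclidean, with dual $\|\cdot\|_{(i)}^*$.

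\paragraph{Assumptions on $f$ and $\Psi$.} There are constants $L_i>0$ with $\|\nabla_if(x+U_it)-\nabla_if(x)\|_{(i)}^*\le L_i\|t\|_{(i)}$ for all $x$ and $t$. Integration along a segment gives
\begin{equation}\label{eq:smooth}
f(x+U_it)\le f(x)+\ve{\nabla_if(x)}{t}+\tfrac{L_i}2\|t\|_{(i)}^2 .
\end{equation}
Further, $\Psi(x)=\sum_i\Psi_i(x^{(i)})$, where each $\Psi_i:\R^{N_i}\to\R\cup\{+\infty\}$ is proper, closed and convex.

\paragraph{The algorithm.} For each $x$ and $i$, fix a minimizer $T^{(i)}(x)$ of the closed coercive function
\[
t\mapsto V_i(x,t)=\ve{\nabla_if(x)}{t}+\tfrac{L_i}2\|t\|_{(i)}^2+\Psi_i(x^{(i)}+t).
\]
Starting from a point $x_0$ with $F(x_0)<\infty$, the method draws independent indices $i_0,i_1,\dots$, with $\Prob(i_j=i)=p_i>0$, and sets
\[
x_{j+1}=x_j+U_{i_j}T^{(i_j)}(x_j).
\]
As in \cite{RT}, the method is called UCDC when all $p_i=1/n$, and RCDS when $\Psi\equiv0$.

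For $F(x)<\infty$, define the \emph{gain} of block $i$ by $\Delta_i(x)=F(x)-F(x+U_iT^{(i)}(x))$. By \eqref{eq:smooth} and the minimality of $T^{(i)}(x)$,
\begin{equation}\label{eq:gain}
\Delta_i(x)\ge\Psi_i(x^{(i)})-V_i(x,t)\qquad\text{for every }t\in\R^{N_i}.
\end{equation}
The choice $t=0$ shows that $\Delta_i(x)\ge0$. Hence $\xi_0\ge\xi_1\ge\cdots$.

\paragraph{The level set.} Let $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|_{(i)}^2$ and
\[
R=\sup\{\|y-x^*\|_L:\ F(y)\le F(x_0),\ x^*\in X^*\},\qquad M=\max\{R^2,\xi_0\}.
\]
Thus $R$ is the quantity $\mathcal R_L(x_0)$ of \cite{RT}. It is assumed finite in the bounds that involve it. Throughout, $0<\rho<1$ and $0<\epsilon<\xi_0$. For larger $\epsilon$ every iterate is already accurate enough.

\paragraph{A weight for each run.} Fix $k$. A \emph{run} is a sequence $(i_0,\dots,i_{k-1})$, and it \emph{fails} if $\xi_k>\epsilon$. If the average weight of a run is small and every failing run is heavy, then failure is unlikely.

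\begin{lemma}\label{lem:weight}
For $0\le j<k$, let $u_j\in[0,1]$ be a function of $i_0,\dots,i_j$ whose mean over $i_j$ equals a constant $\delta>0$ for every choice of $i_0,\dots,i_{j-1}$. Suppose that the weight
\[
Z=\prod_{j=0}^{k-1}(1-u_j)
\]
is at least $e^{-A}$ on every failing run. If $k\ge\frac1\delta(A+\log\frac1\rho)$, then $\Prob(\xi_k>\epsilon)\le\rho$.
\end{lemma}

\begin{proof}
Averaging over $i_{k-1}$, then over $i_{k-2}$, and so on, gives $\E[Z]=(1-\delta)^k$. Since $Z\ge0$, we get $\Prob(\xi_k>\epsilon)\le e^A\,\E[Z]\le e^{A-\delta k}\le\rho$.
\end{proof}

\section{Analysis for Composite Functions}\label{sec:composite}

In this section the iterates are those of UCDC. Let $D(x)=\sum_i\Delta_i(x)$ be the total gain at $x$, and define the \emph{share} of the block chosen at step $j$ by
\[
w_j=\frac{\Delta_{i_j}(x_j)}{D(x_j)}\qquad(w_j=\tfrac1n\ \text{ if }D(x_j)=0).
\]
Then
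\begin{equation}\label{eq:step}
\xi_j-\xi_{j+1}=w_jD(x_j).
\end{equation}
Given $i_0,\dots,i_{j-1}$, the $n$ equally likely values of $w_j$ are nonnegative and add up to one. So for any $\theta\in(0,1)$ we may use Lemma~\ref{lem:weight} with
\begin{equation}\label{eq:u}
u_j=\theta w_j,\qquad\delta=\theta/n .
\end{equation}

We need one lower bound on $D$. It is a condensed form of Lemmas~2 and~3 of \cite{RT}. The device of testing a step against a fractional move towards a minimizer is also found in \cite{N13}.

\begin{lemma}\label{lem:gain}
If $F(x)<\infty$, $x^*\in X^*$ and $\alpha\in[0,1]$, then
$D(x)\ge\alpha\,\xi(x)-\frac{\alpha^2}2\|x-x^*\|_L^2$.
\end{lemma}

\begin{proof}
Let $d=x^*-x$ and put $t=\alpha d^{(i)}$ in \eqref{eq:gain}. By convexity of $\Psi_i$,
\[
\Delta_i(x)\ge\alpha\Big[\Psi_i(x^{(i)})-\Psi_i(x^{*(i)})-\ve{\nabla_if(x)}{d^{(i)}}\Big]-\tfrac{\alpha^2}2L_i\|d^{(i)}\|_{(i)}^2 .
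\]
Sum over $i$ and use $-\ve{\nabla f(x)}{d}\ge f(x)-f(x^*)$.
\end{proof}

\subsection{Convex Objective}\label{sec:convex}

The following is Theorem~4 of \cite{RT}, except that part (i) asks for two fewer iterations.

\begin{theorem}\label{thm:main}
UCDC satisfies $\Prob(F(x_k)-F^*\le\epsilon)\ge1-\rho$ under either of the conditions
\begin{enumerate}
\item[(i)] $\displaystyle k\ge\frac{2nM}{\epsilon}\Big(1+\log\frac1\rho\Big)-\frac{2nM}{\xi_0}$;
\item[(ii)] $\epsilon<R^2$ and $\displaystyle k\ge\frac{2nR^2}{\epsilon}\log\frac{\xi_0}{\epsilon\rho}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x^*\in X^*$ and a failing run. Along it, $\epsilon<\xi_j\le\xi_0$ and $\|x_j-x^*\|_L\le R$ for all $j\le k$. If $0\le\alpha\le\min\{1,\xi_j/R^2\}$, Lemma~\ref{lem:gain} gives $D(x_j)\ge\alpha\xi_j/2$, and so, by \eqref{eq:step},
\begin{equation}\label{eq:key}
\frac{\alpha}{2}\,w_j\le1-\frac{\xi_{j+1}}{\xi_j}\qquad(j<k).
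\end{equation}

\emph{Part (ii).} Take $\theta=\epsilon/(2R^2)$ in \eqref{eq:u} and $\alpha=\epsilon/R^2$ in \eqref{eq:key}. Then
\begin{equation}\label{eq:ratio}
1-u_j\ge\frac{\xi_{j+1}}{\xi_j}.
\end{equation}
Multiplying over $j$ gives $Z\ge\xi_k/\xi_0>\epsilon/\xi_0$. Apply Lemma~\ref{lem:weight} with $A=\log(\xi_0/\epsilon)$.

\emph{Part (i).} Take $\theta=\epsilon/(2M)$ in \eqref{eq:u} and $\alpha=\xi_j/M$ in \eqref{eq:key}. Then
\begin{equation}\label{eq:quad}
u_j\le\frac{\epsilon}{\xi_j}\Big(1-\frac{\xi_{j+1}}{\xi_j}\Big).
\end{equation}
Since $\epsilon<\xi_j$, this implies \eqref{eq:ratio} as well. Using $\log y\le y-1$, and then \eqref{eq:quad} in the numerator and \eqref{eq:ratio} in the denominator, we get
\begin{equation}\label{eq:telescope}
\log\frac1{1-u_j}\ \le\ \frac{u_j}{1-u_j}\ \le\ \frac{\epsilon}{\xi_{j+1}}-\frac{\epsilon}{\xi_j}.
\end{equation}
Summing over $j$ gives $\log(1/Z)\le\epsilon/\xi_k-\epsilon/\xi_0<1-\epsilon/\xi_0$. Apply Lemma~\ref{lem:weight} with $A=1-\epsilon/\xi_0$.
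\end{proof}

\subsection{Strongly Convex Objective}

Suppose that $F$ is strongly convex with parameter $\mu>0$ in the norm $\|\cdot\|_L$. Since $0\in\partial F(x^*)$, we have $\xi(x)\ge\frac\mu2\|x-x^*\|_L^2$. Put $\theta_\mu=\mu/4$ if $\mu\le2$, and $\theta_\mu=1-1/\mu$ otherwise.

\begin{theorem}\label{thm:strong}
If $k\ge\frac n{\theta_\mu}\log\frac{\xi_0}{\epsilon\rho}$, then UCDC satisfies $\Prob(F(x_k)-F^*\le\epsilon)\ge1-\rho$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gain} with $\alpha=\min\{1,\mu/2\}$ gives $D(x_j)\ge(\alpha-\alpha^2/\mu)\xi_j=\theta_\mu\xi_j$. With $\theta=\theta_\mu$, equation \eqref{eq:step} then yields \eqref{eq:ratio} on every failing run. Conclude as in part (ii) above.
\end{proof}

\subsection{An Additive Cost of Confidence}

We return to a general convex $F$. In Theorem~\ref{thm:main}, $\theta$ was chosen to match the constants of \cite{RT}. Since no share exceeds one, much larger values are allowed.

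\begin{theorem}\label{thm:additive}
Let $m=\frac{2M}\epsilon-\frac{2M}{\xi_0}$ and $\ell=\log\frac1\rho$. UCDC satisfies $\Prob(F(x_k)-F^*\le\epsilon)\ge1-\rho$ whenever $k\ge n(\sqrt m+\sqrt\ell)^2$. In particular, it does so whenever
\[
k\ge\frac{4nM}{\epsilon}+2n\log\frac1\rho .
\]
\end{theorem}

\begin{proof}
On a failing run, \eqref{eq:key} with $\alpha=\xi_j/M$ gives
\[
w_j\le\frac{2M(\xi_j-\xi_{j+1})}{\xi_j^2}\le\frac{2M}{\xi_{j+1}}-\frac{2M}{\xi_j},
\]
so $\sum_{j<k}w_j\le m$. For any $\theta\in(0,1)$, it follows that $\log(1/Z)\le\sum_j\frac{\theta w_j}{1-\theta w_j}\le\frac{\theta m}{1-\theta}$. By Lemma~\ref{lem:weight}, it suffices to have $k\ge n\big(\frac m{1-\theta}+\frac\ell\theta\big)$. The choices $\theta=\sqrt\ell/(\sqrt m+\sqrt\ell)$ and $\theta=\frac12$ give the two claims.
\end{proof}

\paragraph{Sharpness.} A term of order $n\log\frac1\rho$ is unavoidable. Take $N=n\ge2$, $f(x)=\frac12\|x\|_2^2$, $\Psi\equiv0$, $x_0=(1,0,\dots,0)$ and $\epsilon<\frac12$. Every run that misses the first coordinate fails. This happens with probability $(1-\frac1n)^k\ge e^{-k/(n-1)}$, so $k\ge(n-1)\log\frac1\rho$ is necessary.

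\section{Analysis for Smooth Functions}\label{sec:smooth}

Now let $\Psi\equiv0$ and let the probabilities $p_i>0$ be arbitrary. Put $\|x\|_W^2=\sum_i(L_i/p_i)\|x^{(i)}\|_{(i)}^2$, and define $R_p$ like $R$, with $\|\cdot\|_W$ in place of $\|\cdot\|_L$.

\begin{theorem}\label{thm:smooth}
RCDS satisfies $\Prob(F(x_k)-F^*\le\epsilon)\ge1-\rho$ under either of the conditions
\begin{enumerate}
\item[(i)] $R_p<\infty$ and $k\ge\frac{2R_p^2}\epsilon(1+\log\frac1\rho)-\frac{2R_p^2}{\xi_0}$;
\item[(ii)] $f$ is strongly convex with parameter $\mu>0$ in the norm $\|\cdot\|_W$, and $k\ge\frac1\mu\log\frac{\xi_0}{\epsilon\rho}$.
\end{enumerate}
Moreover, the term $2R_p^2/\xi_0$ subtracted in (i) is at least $4$.
\end{theorem}

\begin{proof}
Let $x^*\in X^*$ and $d=x^*-x$. We have $x=\sum_ip_i(x^*-U_id^{(i)}/p_i)$ and $\nabla f(x^*)=0$, so convexity and \eqref{eq:smooth} give $\xi(x)\le\frac12\|d\|_W^2$. At $x=x_0$ this proves the last assertion. It also shows that $\mu\le1$ in case (ii).

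Put $t=\alpha d^{(i)}/p_i$ in \eqref{eq:gain}, with $\alpha\ge0$, and average over $i$:
\[
D_p(x):=\sum_ip_i\Delta_i(x)\ge-\alpha\ve{\nabla f(x)}{d}-\tfrac{\alpha^2}2\|d\|_W^2 .
\]
In case (i), convexity and the choice $\alpha=\xi_j/R_p^2$ give $D_p(x_j)\ge\xi_j^2/(2R_p^2)$, and we set $\delta=\epsilon/(2R_p^2)<1$. In case (ii) we have $-\ve{\nabla f(x)}{d}\ge\xi(x)+\frac\mu2\|d\|_W^2$. The choice $\alpha=\mu$ then gives $D_p(x_j)\ge\mu\xi_j$, and we set $\delta=\mu$.

Define $u_j=\delta\,\Delta_{i_j}(x_j)/D_p(x_j)$ if $\xi_j>\epsilon$, and $u_j=\delta$ otherwise. The mean of $u_j$ over $i_j$ is $\delta$. Whenever $\xi_j>\epsilon$, the bounds on $D_p$ give \eqref{eq:quad} in case (i) and \eqref{eq:ratio} in both cases. In particular, $u_j\in[0,1]$ always. On a failing run, the telescoping in the proof of Theorem~\ref{thm:main} gives $Z\ge e^{-A}$, with $A=1-\epsilon/\xi_0$ in case (i) and $A=\log(\xi_0/\epsilon)$ in case (ii). Apply Lemma~\ref{lem:weight}.
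\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The convex analysis in Lemma~\ref{lem:gain} is that of \cite{RT}, written without their full-dimensional model function. The main simplification lies in the passage from one step to many.

\begin{itemize}
\item \textbf{No thresholded sequence.} The proofs in \cite{RT,LX,TTR} introduce a second random sequence and transfer the drift inequalities to it. We only estimate failing runs, on which $\xi_j>\epsilon$ holds automatically.

\item \textbf{No recursion for the expected error.} In \cite{RT}, Jensen's inequality turns the conditional drift into a nonlinear recursion for the mean, which is then solved. In \cite{LX,TTR}, the mean is controlled through a composite gradient mapping and a Lyapunov function involving the distance to a minimizer. The only expectation in our proof is the identity $\E[Z]=(1-\delta)^k$.

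\item \textbf{No phases.} The earlier proofs run a sublinear estimate up to a switching time and a geometric estimate after it. Inequality \eqref{eq:telescope} covers the entire run. The two extra iterations in \cite{RT} come from rounding the two phase lengths, and so they disappear.

\item \textbf{Dependence on the confidence level.} The earlier proofs control the tail using only monotonicity and the mean decrease $\xi_j^2/(2nM)$. These two properties permit a sequence that waits at $2\epsilon$ and drops to zero with probability $\epsilon/(nM)$ per step, so they cannot yield Theorem~\ref{thm:additive}. For small $\epsilon$, UCDC cannot behave like this, because each outcome of a step has probability $1/n$. The bound $w_j\le1$ retains this information.

\item \textbf{Constants.} The bounds of \cite{LX,TTR} also use the initial distance to $X^*$, and for moderate $\rho$ they can be smaller than ours. We do not claim to recover that refinement.
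\end{itemize}

\end{document}
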